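# On the Total Curvature of Central Paths in Symmetric Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how much the central path of a linear symmetric cone program can wind. For semidefinite programs of order $n$, and for the logarithm, entropy and power barriers, we prove that the worst-case total curvature is $2^{\Theta(n^2)}$. It is therefore exponential in the dimension of the cone, rather than in its rank. The lower bound holds for every spectral barrier for which Ramírez and Sossa established the existence of the path. It follows from a universality theorem: for $n\ge 10$, up to a similarity and an arbitrarily small error, the final arc of the central path can be any polynomial curve that is computed with $\lfloor n/5\rfloor^2$ multiplications and has at most $\lfloor n/5\rfloor^2/2$ coordinates. For the logarithm barrier, we also determine the logarithm of the worst-case total curvature over every symmetric cone, up to absolute constants.

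**Keywords** Symmetric cone programming · Central paths · Total curvature · Barrier functions · Euclidean Jordan algebra

**Mathematics Subject Classification** 90C22 · 90C25 · 90C51 · 17C27

## 1 Introduction

Linear, second-order cone and semidefinite programs are all posed over the cone of squares of a Euclidean Jordan algebra (EJA). Much of the theory of interior-point methods passes from linear programming to this setting once the number of variables is replaced by the rank of the algebra [1,2]. Ramírez and Sossa [3] developed the theory of central paths in this generality for a large class of spectral barriers, and studied their existence and their limit points. Here we ask how complicated these paths can be, and whether the rank still governs the answer.

The classical measure of the geometric complexity of a central path is its total curvature. In linear programming, Dedieu, Malajovich and Shub [4] bounded its average over the cells of a hyperplane arrangement, and De Loera, Sturmfels and Vinzant [5] refined their estimates. Deza, Terlaky and Zinchenko [6] conjectured, as a continuous analogue of the Hirsch conjecture, that the worst case is linear in the number of inequalities. Allamigeon, Benchimol, Gaubert and Joswig [7] showed that it is exponential.

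For semidefinite programs of order $n$, the algebraic degree of the logarithmic central path was studied by Hoşten, Shankar and Torres [8] and by Basu and Mohammad-Nezhad [9]. The bound in [9] is $2^{O(n^2)}$. A degree, however, counts complex points and gives no lower bound on the winding of the real path. As far as we know, the best lower bound on the total curvature has remained the bound $2^{\Omega(n)}$ inherited from [7].

We prove that the correct order is $2^{\Theta(n^2)}$ (Theorem 5.1). The lower bound holds for all barriers covered by the existence result of [3], and the upper bound holds for all six examples listed there. Both apply to the primal, dual and primal–dual paths. For the logarithm barrier, we then find the order of the exponent for every symmetric cone (Theorem 5.2).

The lower bounds come from making the central path carry out a computation (Theorem 4.1). Near a strictly complementary solution, after a rescaling, the path satisfies a bilinear system in which the barrier does not appear. In the semidefinite case, this system contains a single matrix product. We arrange for that product to perform a number of scalar multiplications of order $n^2$, each of which may use the results of the preceding ones.

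Section 2 collects the background. The bilinear system is derived in Sect. 3, and Sect. 4 shows which curves it can produce. The curvature bounds are proved in Sect. 5.

## 2 Preliminaries

### 2.1 Euclidean Jordan Algebras

Our reference for EJAs is [10]. Let $\mathbb V$ be an EJA of rank $r$, with unit $e$, cone of squares $\mathcal K$ and inner product $\langle x,x'\rangle=\operatorname{tr}(x\circ x')$. The algebra of real symmetric matrices of order $n$ is denoted by $\mathcal S^n$. The vector $\lambda(x)$ of ordered eigenvalues satisfies [11, Theorem 23]

$$\langle x,x'\rangle\le\lambda(x)^T\lambda(x'),\qquad\text{and hence}\qquad\|\lambda(x)-\lambda(x')\|\le\|x-x'\|.\tag{1}$$

Given an idempotent $c$, we put $\bar c:=e-c$ and $\mathbb V_i:=\{x:c\circ x=ix\}$. The Peirce decomposition $\mathbb V=\mathbb V_1\oplus\mathbb V_{1/2}\oplus\mathbb V_0$ is orthogonal, and we write $x=x_1+x_{1/2}+x_0$ accordingly. One has $\mathbb V_1\circ\mathbb V_0=\{0\}$ and $\mathbb V_0\circ\mathbb V_{1/2}\subseteq\mathbb V_{1/2}$. For $\theta>0$, the map

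$$x\mapsto x_1+\theta x_{1/2}+\theta^2x_0\tag{2}$$

is the quadratic representation of $c+\theta\bar c$, so it is an automorphism of $\mathcal K$. In particular, $x_0\in\mathcal K$ whenever $x\in\mathcal K$. We also use that $\|x\|\le\operatorname{tr}(x)$ on $\mathcal K$.

For $q\in\mathbb V_0$ and $w,w'\in\mathbb V_{1/2}$, we define

$$T(q,w,w'):=2\langle q\circ w,w'\rangle.$$

This form is symmetric in $w,w'$, and $T(\bar c,w,w')=\langle w,w'\rangle$.

### 2.2 Barrier Functions and Central Paths

Following [3], consider closed convex functions $v$ with $]0,\infty[\,\subseteq\operatorname{dom}v\subseteq[0,\infty[$ that are of class $C^2$ on $]0,\infty[$, with $v''>0$ and $v'(0^+)=-\infty$. We call such a function an *admissible barrier* if it has bounded sublevel sets or satisfies $v'(+\infty)=0$. It defines $\Psi_v(x):=\sum_iv(\lambda_i(x))$. At an interior point of $\mathcal K$ with spectral decomposition $x=\sum_i\lambda_ic_i$, one has $\nabla\Psi_v(x)=\sum_iv'(\lambda_i)c_i$.

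An admissible barrier is of *power type* if $v''(s)$ is a constant multiple of a real power of $s$.

*Example 2.1* The six barriers of [3, Example 2.1] are of power type. With $0<\alpha<1$, they are
$$s\log s-s,\qquad -s^\alpha/\alpha,\qquad s-s^\alpha/\alpha,\qquad 1/s,\qquad -\log s,\qquad s-\log s.$$

By a *program over* $\mathbb V$ we mean a problem

$$\min\{\langle a,x\rangle:\mathcal Ax=b,\ x\in\mathcal K\},\tag{P}$$

in which the linear map $\mathcal A:\mathbb V\to\mathbb R^m$ is surjective, some feasible point lies in $\operatorname{int}\mathcal K$, and the solution set is nonempty and bounded.

**Proposition 2.1** ([3, Proposition 3.2]) *For every admissible $v$ and every $\mu>0$, the function $\langle a,\cdot\rangle+\mu\Psi_v$ has a unique minimizer $x(\mu)$ on $\{x:\mathcal Ax=b\}$, and $x(\mu)\in\operatorname{int}\mathcal K$.*

Let $\Pi$ be the orthogonal projection onto $\ker\mathcal A$. The point $x(\mu)$ is characterized by

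$$x\in\operatorname{int}\mathcal K,\qquad\mathcal Ax=b,\qquad\Pi\big(a+\mu\nabla\Psi_v(x)\big)=0.\tag{3}$$

Put $s(\mu):=-\mu\nabla\Psi_v(x(\mu))$, and define $y(\mu)$ by $\mathcal A^*y(\mu)+s(\mu)=a$. The continuous curves $x$, $(y,s)$ and $(x,y,s)$ are the *primal*, *dual* and *primal–dual central paths*. Adding the optimality inequalities for two values of $\mu$, each divided by its parameter, shows that $\langle a,x(\mu)\rangle$ is nondecreasing in $\mu$.

### 2.3 Total Curvature

The total curvature of a polygonal line is the sum of the angles between its consecutive edge vectors. The *total curvature* of a curve is the supremum of this quantity over all inscribed polygonal lines. For a regular $C^2$ curve, it is the integral of the curvature with respect to arc length [12]. The next lemma is a form of the averaging argument of [4,12].

**Lemma 2.1** *Let $\zeta$ be a continuous curve in a Euclidean space, defined on $]0,\infty[$. Suppose that, for every linear form $\varphi$ and every $\vartheta>1$, the function*
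$$\psi(\mu):=\varphi\big(\zeta(\vartheta\mu)-\zeta(\mu)\big)\tag{4}$$
*changes sign at most $K$ times. Then the total curvature of $\zeta$ is at most $\pi K$.*

*Proof* By continuity, it suffices to consider inscribed polygonal lines whose parameters are integer powers of some $\vartheta>1$. Each edge is then a sum of consecutive steps $\zeta(\vartheta^{i+1})-\zeta(\vartheta^i)$. If $\varphi$ does not vanish on an edge, it has the same sign on one of these steps. Hence, for almost every $\varphi$, its values on the successive edges change sign at most $K$ times.

For $\varphi$ uniformly distributed on the unit sphere, the probability of a sign change between two edges is their angle divided by $\pi$. Taking expectations gives the result. □

## 3 A Limiting System for the Central Paths

Fix an idempotent $c\notin\{0,e\}$, a linear subspace $\mathcal L\subseteq\mathbb V_{1/2}\times\mathbb V_0$ and a linear map $H:\mathbb V_{1/2}\to\mathbb V_1$. We assume the following:

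(B.1) $\operatorname{tr}(Hw)=0$ for all $w$.

(B.2) $\mathcal L$ contains a pair $(\bar w,\bar c)$ with $\|\bar w\|\le1/2$.

For $\delta>0$, let $D_\delta(w,z):=\delta(Hw+w)+\delta^2z$, and consider

$$\min\{\langle\bar c,x\rangle:x\in c+D_\delta\mathcal L,\ x\in\mathcal K\}.\tag{$P_\delta$}$$

We describe the affine constraint by any system of independent equations. The *level* of a feasible point $c+D_\delta(w,z)$ is the number $t=\operatorname{tr}(z)$. Its objective value is $\delta^2t$. From now on, $\delta$ is so small that $\delta\|H\bar w\|<1/2$.

**Lemma 3.1** *The following statements hold.*

(a) *A feasible point of level at most $1$ satisfies $\|z\|\le1$ and $\|w\|\le r$.*

(b) *Every level $t\in\,]0,1]$ contains a point of $\operatorname{int}\mathcal K$.*

(c) *Problem $(P_\delta)$ is a program over $\mathbb V$ whose only solution is $c$. The element $\bar c$ is an optimal dual slack, so strict complementarity holds.*

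*Proof* Applying (2) with $\theta=1/\delta$ gives $c+\delta Hw+w+z\in\mathcal K$. Hence $z\in\mathcal K$ and $\|z\|\le t$. Moreover, $\|w\|\le\operatorname{tr}(c)+t\le r$ by (B.1). This proves (a).

For (b), put $t':=t/\operatorname{tr}(\bar c)\le1$. With $\theta=1/(\delta\sqrt{t'})$, the map (2) sends $c+t'D_\delta(\bar w,\bar c)$ to $e+\delta t'H\bar w+\sqrt{t'}\,\bar w$. This point is at distance less than $1$ from $e$, so it is interior.

Finally, levels are nonnegative, and $z=0$ at level $0$. In that case, (2) gives $\theta\delta\|w\|\le\operatorname{tr}(c)$ for all $\theta>0$, so $w=0$. The dual point $(y,s)=(0,\bar c)$ is feasible and complementary to $c$. □

Let $v$ be admissible and $t\in\,]0,1]$. Apply Proposition 2.1, with zero objective, to the compact set of feasible points of level $t$. It shows that $\Psi_v$ has a unique minimizer
$$x_{\delta,t}=c+D_\delta(w_{\delta,t},z_{\delta,t})\in\operatorname{int}\mathcal K$$
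on this set. Put $u_{\delta,t}:=-\nabla\Psi_v(x_{\delta,t})$. There is a unique multiplier $\nu_{\delta,t}\in\mathbb R$ such that

$$\langle u_{\delta,t},D_\delta(w',z')\rangle=\nu_{\delta,t}\,\delta^2\operatorname{tr}(z'),\qquad\forall(w',z')\in\mathcal L.\tag{5}$$

**Lemma 3.2** *Suppose that $\nu_{\delta,t}>0$ for all $t\in\,]0,1]$. Then $\mu(t):=1/\nu_{\delta,t}$ is an increasing bijection from $]0,1]$ onto $]0,\mu(1)]$, and the central paths of $(P_\delta)$ satisfy*
$$x(\mu(t))=x_{\delta,t},\qquad s(\mu(t))=u_{\delta,t}/\nu_{\delta,t}.$$

*Proof* The two identities follow from (3) and (5). Since the objective is nondecreasing along the path, $\mu(\cdot)$ is strictly increasing. If $0<\mu\le\mu(1)$, then $x(\mu)$ has some level $t\in\,]0,1]$ and minimizes $\Psi_v$ at that level. Thus $x(\mu)=x_{\delta,t}$, and the uniqueness of the multiplier gives $\mu=\mu(t)$. □

We say that $(w,z,q,\nu)$ solves the *limiting system at level* $t\in[0,1]$ if

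$$(w,z)\in\mathcal L,\quad\operatorname{tr}(z)=t,\quad\|z\|\le1,\quad\|w\|\le r,\quad q\in(\mathcal K\cap\mathbb V_0)\setminus\{0\},\quad\nu\in\mathbb R,$$

and

$$\langle q,z'\rangle-T(q,w,w')=\nu\operatorname{tr}(z'),\qquad\forall(w',z')\in\mathcal L.\tag{6}$$

This system involves neither $v$ nor $H$.

**Proposition 3.1** *Let $v$ be admissible, and consider a sequence of pairs $(\delta,t)$ with $\delta\to0$ and $t\in\,]0,1]$. Along a subsequence, $(t,w_{\delta,t},z_{\delta,t})$ converges to some $(t^*,w^*,z^*)$, and there are $q,\nu$ such that $(w^*,z^*,q,\nu)$ solves the limiting system at level $t^*$. They can be chosen so that, if $\nu>0$, then $\nu_{\delta,t}$ is eventually positive and*
$$\frac{(u_{\delta,t})_{1/2}}{\delta\,\nu_{\delta,t}}\to-\frac2\nu\,q\circ w^*.\tag{7}$$

*Proof* We omit the indices of $x,w,z,u$. The implied constants may depend on $\mathbb V$, $H$ and $v$, but not on $\delta$ or $t$.

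By Lemma 3.1(a), $\|x-c\|=O(\delta)$. Write $x=\sum_i\lambda_ic_i$. By (1), the $\operatorname{tr}(c)$ largest eigenvalues are $1+O(\delta)$. The remaining ones are positive, and by (1) their sum is at most $\langle\bar c,x\rangle\le\delta^2$. Split $u=-\sum_iv'(\lambda_i)c_i$ accordingly as $u=u'+u''$.

The sum of the idempotents belonging to the large eigenvalues is $x+O(\delta)=c+O(\delta)$. Since $v'$ is Lipschitz near $1$, we obtain
$$u'=-v'(1)c+O(\delta).\tag{8}$$

For the small eigenvalues, $-v'(\lambda_i)\ge-v'(\delta^2)\to+\infty$. Therefore $M:=\|u''\|\to+\infty$, and $\hat u:=u''/M$ is eventually a unit vector of $\mathcal K$. It satisfies $x\circ\hat u=O(\delta^2)$, that is,
$$\hat u_1+\tfrac12\hat u_{1/2}=c\circ\hat u=-(x-c)\circ\hat u+O(\delta^2).$$
This first gives $\hat u=\hat u_0+O(\delta)$. Because $\mathbb V_1\circ\mathbb V_0=\{0\}$, the right-hand side is then $-\delta\,\hat u_0\circ w+O(\delta^2)$. Since $\hat u_0\circ w\in\mathbb V_{1/2}$, we conclude that
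$$\hat u=\hat u_0-2\delta\,\hat u_0\circ w+O(\delta^2).\tag{9}$$

Fix $(w',z')\in\mathcal L$. By (B.1), $c$ is orthogonal to $D_\delta(w',z')$, so (8) gives $\langle u',D_\delta(w',z')\rangle=O(\delta^2)$. Dividing (5) by $\delta^2M$ and using (9), we find
$$\langle\hat u_0,z'\rangle-T(\hat u_0,w,w')=\frac{\nu_{\delta,t}}M\operatorname{tr}(z')+O(\delta+M^{-1}).$$
The choice $(w',z')=(\bar w,\bar c)$ shows that $\nu_{\delta,t}/M$ is bounded. Take a subsequence along which $t$, $w$ and $z$ converge, $\hat u\to q$ and $\nu_{\delta,t}/M\to\nu$. Then $q$ is a unit vector of $\mathcal K\cap\mathbb V_0$, and (6) holds. If $\nu>0$, then $\nu_{\delta,t}\to+\infty$, and (7) follows from (8) and (9). □

## 4 Curves Traced by Central Paths

We now choose $\mathcal L$ so that the limiting system evaluates prescribed polynomials. The required structure is the following.

**Definition 4.1** A *scheme of length $N$* with respect to $c$ consists of elements $\sigma_1,\dots,\sigma_N\in\mathbb V_0$, an orthonormal family
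$$f_0,\dots,f_N,\quad g_1,\dots,g_N,\quad h_1,\dots,h_N$$
in $\mathbb V_{1/2}$, and indices $\iota(k)\in\{1,\dots,k\}$ for $1\le k\le N$, with two properties:

(S.1) For members $w,w'$ of the family, $T(\sigma_i,w,w')=0$ unless one of them is some $h_j$ and the other is some $g_k$.

(S.2) For $i,j\le k$, the number $T(\sigma_i,h_j,g_k)$ is $1$ if $(i,j)=(\iota(k),k)$, and is $0$ otherwise.

Nothing is required in (S.2) when $i>k$ or $j>k$.

Let $A_k(\xi)=\sum_{j<k}A_{kj}\xi_j$ and $B_k(\xi)=\sum_{j<k}B_{kj}\xi_j$ be linear forms in $\xi=(\xi_0,\dots,\xi_N)$. They define polynomials $p=(p_0,\dots,p_N)$ by

$$p_0(t):=t,\qquad p_k:=A_{\iota(k)}(p)\,B_k(p),\qquad1\le k\le N.\tag{10}$$

The scheme *computes* a polynomial curve $\gamma$ if, for some choice of the forms, all coordinates of $\gamma$ are linear combinations of $p_0,\dots,p_N$.

When $\iota(k)=k$ for all $k$, these are exactly the curves with $\gamma(0)=0$ that can be evaluated with $N$ multiplications, additions and multiplications by constants being free. Indeed, adding constants to the two factors in (10) changes their product only by an affine function of the earlier results.

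**Lemma 4.1** *Let $n\ge5$ and $n_0:=\lfloor n/5\rfloor$. The algebra $\mathcal S^n$ has a scheme of length $n_0^2$ with $\operatorname{tr}(c)=n_0$ and $\iota(k)=k$ for all $k$.*

*Proof* Let $c=\operatorname{diag}(I_{n_0},0)$. Identify $q\in\mathbb V_0$ with its lower right block $Q$, and identify
$$w=\frac1{\sqrt2}\begin{pmatrix}0&W^T\\W&0\end{pmatrix}$$
with $W$. Then $\langle w,w'\rangle=\operatorname{tr}(W^TW')$ and $T(q,w,w')=\operatorname{tr}(W^TQW')$.

Choose $4n_0$ orthonormal vectors
$$o_1,\dots,o_{n_0},\qquad o'_2,\dots,o'_{2n_0},\qquad o''_0,\dots,o''_{n_0}$$
in $\mathbb R^{n-n_0}$, and let $e_1,\dots,e_{n_0}$ be the standard basis of $\mathbb R^{n_0}$. Enumerate the pairs $(\alpha_k,\beta_k)\in\{1,\dots,n_0\}^2$ so that $\alpha_k-\beta_k$ is nondecreasing in $k$. Put $f_0:=o''_0e_1^T$ and, writing $(\alpha,\beta)=(\alpha_k,\beta_k)$,

$$f_k:=o''_\alpha e_\beta^T,\qquad g_k:=o_\alpha e_\beta^T,\qquad h_k:=o'_{\alpha+\beta}e_\beta^T,\qquad\sigma_k:=o_\alpha(o'_{\alpha+\beta})^T+o'_{\alpha+\beta}o_\alpha^T.$$

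Orthonormality and (S.1) are immediate. Moreover, $T(\sigma_i,h_j,g_k)$ equals $1$ if
$$\alpha_i=\alpha_k,\qquad\beta_j=\beta_k,\qquad\alpha_i+\beta_i=\alpha_j+\beta_j,$$
and equals $0$ otherwise. In the first case, put $\Delta:=\beta_i-\beta_k=\alpha_j-\alpha_k$. Then
$$\alpha_i-\beta_i=\alpha_k-\beta_k-\Delta,\qquad\alpha_j-\beta_j=\alpha_k-\beta_k+\Delta.$$
If $i,j\le k$, the ordering forces $\Delta=0$, and so $i=j=k$. This proves (S.2). □

Fix any scheme and any forms $A_k,B_k$. For $0<\epsilon<1$, define the decreasing scales

$$\epsilon_0:=\epsilon,\qquad\rho_k:=\epsilon_{k-1}^3,\qquad\epsilon_k:=\rho_{\iota(k)}\rho_k.$$

Let $\mathcal L_\epsilon$ be the space of all pairs $(w,z)$ with $z\in\mathbb V_0$ and

$$w=\sum_{k=0}^N\Big(\epsilon_k\xi_k+\frac1{\epsilon_k}\sum_{i>k}\rho_iA_{ik}\langle\sigma_i,z\rangle\Big)f_k+\sum_{k=1}^N\epsilon_k\xi_kg_k-2\sum_{j=1}^N\rho_jB_j(\xi)h_j,\tag{11}$$

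where $\xi_0=\operatorname{tr}(z)$ and $\xi_1,\dots,\xi_N$ are arbitrary. The $k$th intermediate result will be stored along $f_k$, at scale $\epsilon_k$. The rapid decay of the scales keeps later operations from disturbing earlier ones.

**Lemma 4.2** *For small $\epsilon$, the space $\mathcal L_\epsilon$ satisfies (B.2). Moreover, every solution of its limiting system at a level $t\in[0,1]$ satisfies $\nu>0$, $\|w\|=O(\epsilon)$ and*
$$\frac{\langle w,f_k\rangle}{\epsilon_k}=p_k(t)+O(\epsilon),\qquad\frac{T(q,w,f_k)}{\nu\,\epsilon_k}=p_k(t)+O(\epsilon),\qquad0\le k\le N.$$
*The implied constants depend only on $\mathbb V$, the scheme and the forms.*

*Proof* We use throughout that $\rho_i\le\epsilon_k^3$ for $i>k$. Taking $z=\bar c$ and $\xi_1=\dots=\xi_N=0$ in (11) gives a pair $(\bar w,\bar c)$ with $\bar w=O(\epsilon)$. This proves (B.2).

Let $(w,z,q,\nu)$ be a solution, with parameters $\xi$ in (11), and put $\eta_k:=\langle w,f_k\rangle/\epsilon_k$. Since $\|z\|\le1$,
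$$\eta_k=\xi_k+O(\epsilon_k).\tag{12}$$
Since $\|w\|\le r$, both $\eta_k$ and $\xi_k$ are $O(1/\epsilon_k)$. Consequently,
$$\rho_iA_i(\eta)=O(\epsilon_{i-1}^2),\qquad\rho_iB_i(\xi)=O(\epsilon_{i-1}^2).\tag{13}$$
We test (6) on three kinds of elements of $\mathcal L_\epsilon$, with parameters $(\xi',z')$.

*Step 1.* Take $\xi'=0$ and any $z'$ of trace zero. It follows that, for some real $\theta$,
$$q=\theta\bar c+\sum_i\rho_i\Big(\sum_{k<i}A_{ik}\frac{T(q,w,f_k)}{\epsilon_k}\Big)\sigma_i.$$
By (S.1), this expression gives $T(q,w,f_k)=\theta\epsilon_k\eta_k$. Hence
$$q=\theta\Big(\bar c+\sum_i\rho_iA_i(\eta)\sigma_i\Big).$$
Since $\operatorname{tr}(q)>0$, (13) implies that $\theta>0$ for small $\epsilon$. The system and the assertions are invariant under positive scaling of $(q,\nu)$, so we may assume $\theta=1$. Thus
$$q=\bar c+O(\epsilon^2),\qquad T(q,w,f_k)=\epsilon_k\eta_k.\tag{14}$$

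*Step 2.* Let $k\ge1$. By (S.1),
$$T(q,w,g_k)=\epsilon_k\xi_k-2\sum_{i,j}\rho_iA_i(\eta)\,\rho_jB_j(\xi)\,T(\sigma_i,h_j,g_k).$$
The terms with $i>k$ or $j>k$ are $O(\epsilon_k^2)$ by (13). By (S.2), only one other term survives. Therefore
$$T(q,w,g_k)=\epsilon_k\big(\xi_k-2A_{\iota(k)}(\eta)B_k(\xi)\big)+O(\epsilon_k^2).$$

Now take $z'=0$, $\xi'_k=1$ and all other $\xi'_j=0$. Then $w'=\epsilon_k(f_k+g_k)+O(\epsilon_k^3)$, and (6) reads $T(q,w,w')=0$. Dividing by $\epsilon_k^2$ yields
$$\eta_k+\xi_k=2A_{\iota(k)}(\eta)B_k(\xi)+O(\epsilon_k).$$
The product on the right involves only coordinates of index less than $k$. Starting from $\xi_0=t$, induction with (10) and (12) gives
$$\xi_k=p_k(t)+O(\epsilon),\qquad\eta_k=p_k(t)+O(\epsilon).$$
In particular, $w=O(\epsilon)$ by (11).

*Step 3.* Testing on $(\bar w,\bar c)$ gives $\nu\operatorname{tr}(\bar c)=\operatorname{tr}(q)+O(\epsilon)$, so $\nu=1+O(\epsilon)$. Together with (14), this proves the remaining assertions. □

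We can now state the universality theorem.

**Theorem 4.1** *Let $\gamma$ be a curve in $\{x\in\mathbb V_1:\operatorname{tr}(x)=0\}$ that is computed by a scheme with respect to $c$, and let $\tau>0$. There exist $\mathcal L$ and $H$, satisfying (B.1) and (B.2), with the following property. For every admissible $v$ and every $\delta$ below a threshold depending on $v$, there is an increasing bijection $\mu:\,]0,1]\to\,]0,\bar\mu]$ such that the central paths of $(P_\delta)$ satisfy*
$$\Big\|\frac{x(\mu(t))-c}\delta-\gamma(t)\Big\|<\tau,\qquad\Big\|\frac{H\big(s(\mu(t))_{1/2}\big)}\delta+\gamma(t)\Big\|<\tau,\qquad\forall t\in\,]0,1].\tag{15}$$

*Proof* Write $\gamma=\sum_kp_k\gamma_k$, with $\gamma_k\in\mathbb V_1$ of trace zero. Put
$$\mathcal L:=\mathcal L_\epsilon,\qquad Hw:=\sum_k\epsilon_k^{-1}\langle w,f_k\rangle\gamma_k.$$
By Lemma 4.2, we can fix $\epsilon$ so that (B.2) holds and every solution of the limiting system, at any level $t\in[0,1]$, satisfies
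$$\nu>0,\qquad\|Hw+w-\gamma(t)\|<\tau,\qquad\Big\|\frac2\nu H(q\circ w)-\gamma(t)\Big\|<\tau.\tag{16}$$

Fix $v$. We claim that, for all small $\delta$ and all $t\in\,]0,1]$, the multiplier $\nu_{\delta,t}$ is positive and the inequalities in (15) hold with $x_{\delta,t}$ and $u_{\delta,t}/\nu_{\delta,t}$ in place of $x(\mu(t))$ and $s(\mu(t))$. Otherwise, the claim fails along a sequence with $\delta\to0$. Since
$$(x_{\delta,t}-c)/\delta=Hw_{\delta,t}+w_{\delta,t}+\delta z_{\delta,t},$$
Proposition 3.1 and (16) show that it eventually holds along a subsequence, a contradiction. Lemma 3.2 completes the proof. □

For the scheme of Lemma 4.1, the elements of trace zero in $\mathbb V_1$ form a space of dimension $n_0(n_0+1)/2-1$. We thus obtain the following consequence.

**Corollary 4.1** *Let $n\ge10$, $n_0=\lfloor n/5\rfloor$ and $d<n_0(n_0+1)/2$. Let $\gamma:[0,1]\to\mathbb R^d$ be a polynomial curve, with $\gamma(0)=0$, that can be evaluated with $n_0^2$ multiplications. For every admissible $v$ and every $\tau>0$, there is a program over $\mathcal S^n$ whose primal central path has a final arc that, after a translation, a dilation and a reparametrization, is uniformly within $\tau$ of an isometric copy of $\gamma$.*

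*Remark 4.1* Tarasov and Vyalyi [13] encoded arithmetic circuits in semidefinite feasibility problems, gate by gate. Here the matrix order is only proportional to the square root of the number of multiplications. The indexing in Lemma 4.1 is inspired by Strassen's degeneration of matrix multiplication to a quadratic number of independent scalar products [14].

## 5 Worst-Case Total Curvature

Let $C_D$ be the polynomial of degree $D$ defined by $C_D(\sin^2\theta)=\sin^2(D\theta)$. It vanishes at $0$, and $C_D\circ C_{D'}=C_{DD'}$.

**Proposition 5.1** *Suppose that a scheme in $\mathbb V$ with $\operatorname{tr}(c)\ge2$ computes $C_D$. Let $v$ be admissible and $K<(D-1)\pi$. There is a program over $\mathbb V$, with a unique primal solution and satisfying strict complementarity, whose three central paths all have total curvature greater than $K$.*

*Proof* Choose a unit vector $\bar x\in\mathbb V_1$ of trace zero. Apply Theorem 4.1 to $\gamma=C_D\,\bar x$, with $\tau<1/4$. Put $t_i:=\sin^2(i\pi/(2D))$ for $1\le i\le D$, and choose $t_0\in\,]0,t_1[$ with $C_D(t_0)<\tau$.

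The points $(x(\mu(t_i))-c)/\delta$ lie alternately within $2\tau$ of $0$ and of $\bar x$. The $D-1$ angles of the polygonal line through them tend to $\pi$ as $\tau\to0$. This settles the primal path.

By (15), the increments of $\langle H(s_{1/2}),\bar x\rangle$ between the parameters $\mu(t_i)$ alternate strictly in sign. Since $s=a-\mathcal A^*y$, the same is true of some linear form in $y$. Replacing $(\mathcal A,b)$ by $(R\mathcal A,Rb)$, with $R$ invertible, leaves $x$ and $s$ unchanged and replaces $y$ by $R^{-T}y$. We may thus take this linear form as the first coordinate of $y$, and then multiply that coordinate alone by an arbitrarily large factor. The $D-1$ angles then tend to $\pi$ for both $(y,s)$ and $(x,y,s)$. □

For the upper bound, we use Khovanskii's estimate [15], in the form given in [16, Corollary 3.3]. Consider a system of equations on $\mathbb R^M$ that are polynomial, of degree at most $4$, in the coordinates and in the exponentials of $k$ linear forms. The number of connected components of its solution set is at most
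$$2^{k(k-1)/2}\,8^M(8M)^k.\tag{17}$$

**Theorem 5.1** *Let $n\ge10$.*

(a) *For every admissible $v$, there is a program over $\mathcal S^n$, with a unique primal solution and satisfying strict complementarity, whose three central paths have total curvature at least $2^{\lfloor n/5\rfloor^2}$.*

(b) *If $v$ is of power type, the three central paths of every program over $\mathcal S^n$ have total curvature at most $2^{14n^2+O(n\log n)}$, with an absolute implied constant.*

*Hence, for barriers of power type, the worst-case total curvature is $2^{\Theta(n^2)}$.*

*Proof* Part (a). Let $N=\lfloor n/5\rfloor^2$. The polynomial $C_{2^N}$ is the $N$th iterate of $C_2(t)=4t-4t^2$, so it can be evaluated with $N$ multiplications. Lemma 4.1 and Proposition 5.1 apply, and $2^N<(2^N-1)\pi$.

Part (b). Let $\psi$ be a function of the form (4) for one of the three paths. Since $y$ is an affine function of $s$, we may regard $\varphi$ as a linear form in $(x,s)$. Parametrize
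$$\mu=\exp(\theta_0),\qquad x=Q\operatorname{diag}(\exp\theta_i)Q^T,\qquad s=-\mu Q\operatorname{diag}\big(v'(\exp\theta_i)\big)Q^T,$$
and impose
$$Q^TQ=I,\qquad\mathcal Ax=b,\qquad\Pi(a-s)=0.$$
Introduce a second copy $(x',s')$, with new unknowns $Q'$ and $\theta'_1,\dots,\theta'_n$, and with $\vartheta\mu$ in place of $\mu$. Finally, impose $\varphi(x',s')=\varphi(x,s)$.

For a barrier of power type, $v'(\exp\theta)$ is an affine function of either $\theta$ or $\exp(\alpha\theta)$, for some fixed real $\alpha$. Hence (17) applies, with $M=2n^2+2n+1$ and $k\le4n+1$. The solution set therefore has at most $2^{14n^2+O(n\log n)}$ components.

By (3), its image under the continuous function $\mu=\exp(\theta_0)$ is exactly the zero set of $\psi$. The number of sign changes of $\psi$ is at most the number of components of this image. Lemma 2.1 gives the result. □

*Remark 5.1* The primal path in part (a) crosses the hyperplane $\langle x-c,\bar x\rangle=\delta/2$ at least $2^{\lfloor n/5\rfloor^2}$ times. For the logarithm barrier, the order of the exponent in the degree bound of [9] is thus attained by real points of the central path itself.

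To treat arbitrary symmetric cones, we need two further constructions.

**Lemma 5.1** *The following statements hold.*

(a) *The direct sum of two simple algebras of rank two, both of dimension at least $d\ge5$, has a scheme with $\operatorname{tr}(c)=2$ that computes $C_{\lfloor(d-1)/2\rfloor}$.*

(b) *If schemes in $\mathbb V$ and $\mathbb V'$ compute $C_D$ and $C_{D'}$, then a scheme in $\mathbb V\oplus\mathbb V'$, with respect to the sum of the two idempotents, computes $C_{DD'}$.*

*Proof* Part (a). Let $c$ be the sum of one primitive idempotent from each factor. Let $\sigma_1$ be the difference of the two complementary primitive idempotents. The space $\mathbb V_{1/2}$ contains $\mathbb R^{d-2}\times\mathbb R^{d-2}$, and $T(\sigma_1,\cdot,\cdot)$ is the difference of the inner products of the two components.

With $N:=\lfloor(d-3)/2\rfloor$ and the standard basis $(e_k)$ of $\mathbb R^{d-2}$, put
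$$g_k:=\frac{(e_k,e_k)}{\sqrt2},\qquad h_k:=\frac{(e_k,-e_k)}{\sqrt2},\qquad f_k:=\frac{(e_{N+1+k},e_{N+1+k})}{\sqrt2}.$$
Let $\iota\equiv1$ and $\sigma_i:=0$ for $i>1$. Properties (S.1) and (S.2) hold. With $A_1(\xi)=\xi_0$ and $B_k(\xi)=\xi_{k-1}$, we get $p_k=t^{k+1}$. So the scheme computes $C_{N+1}$.

Part (b). List the second scheme after the first, omitting its vector $f_0$. Properties (S.1) and (S.2) persist, because products between different summands vanish. In the forms of the second scheme, substitute for $p_0$ the linear combination that gives $C_D$ in the first. The resulting scheme computes $C_{D'}\circ C_D$. □

In particular, for every admissible barrier, the total curvature is unbounded over algebras of rank four.

Now decompose an arbitrary EJA $\mathbb V$ into simple factors, of ranks $r_1,r_2,\dots$. Let $d_1\ge\dots\ge d_l$ be the dimensions of the factors of rank two, whose cones are the second-order cones. Define
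$$\omega(\mathbb V):=\sum_jr_j^2+\sum_{j=2}^l\log d_j.$$
Note that $d_1$ is omitted. Let $\operatorname{TC}(\mathbb V)$ be the supremum of the total curvature of the primal central path, for $v=-\log$, over all programs over $\mathbb V$.

**Theorem 5.2** *There are absolute constants $\kappa_1,\kappa_2>0$ such that, for every nonzero EJA $\mathbb V$,*
$$\kappa_1\,\omega(\mathbb V)\le\log\big(2+\operatorname{TC}(\mathbb V)\big)\le\kappa_2\,\omega(\mathbb V).$$
*The upper bound also holds for the dual and primal–dual logarithmic central paths.*

*Proof* We prove the lower bound in Part 1 and the upper bound in Parts 2 and 3.

*Part 1.* Put $\Lambda:=\log(2+\operatorname{TC}(\mathbb V))$. By [7], there are linear programs in standard form with $O(k)$ variables whose primal central paths have total curvature $\Omega(2^k)$. Any linear program with at most $r$ variables embeds isometrically in the span of a Jordan frame, with the unused coordinates fixed at $1$. Hence $r=O(\Lambda)$.

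A scheme in a direct summand is also a scheme in $\mathbb V$. By the classification of simple EJAs, a factor of rank $r_j\ge10$ contains $\mathcal S^{r_j}$, with the same unit and trace. Lemmas 4.1 and 5.1(b), together with Proposition 5.1, give $\sum_{r_j\ge10}r_j^2=O(\Lambda)$. The other factors contribute at most $9r$ to $\sum_jr_j^2$.

Next, group the factors of rank two into consecutive pairs. Since $\lfloor(d-1)/2\rfloor\ge d^{1/3}$ for $d\ge5$, Lemma 5.1 and Proposition 5.1 give
$$\sum_{i:\,d_{2i}\ge5}\log d_{2i}=O(\Lambda).$$
The pairs with $d_{2i}<5$ contribute $O(r)$, and $\sum_{j\ge2}\log d_j\le2\sum_i\log d_{2i}$. Therefore $\omega(\mathbb V)=O(\Lambda)$.

*Part 2.* We first remove the dependence on $d_1$. Fix a feasible point $x^0$. If $l=0$, put $E:=\mathbb V$. Otherwise, write $\mathbb V=\mathbb V'\oplus\mathbb L$, where $\mathbb L$ is the factor of dimension $d_1$, and put
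$$E_0:=\mathbb V'+\operatorname{span}\{e,a,x^0\},\qquad E:=E_0+\Pi E_0.$$
The space $E$ is invariant under $\Pi$, and $E^\perp$ consists of elements of $\mathbb L$ of trace zero.

The eigenvalues of an element of $\mathbb L$ depend only on its trace and its norm. Thus the orthogonal reflection in $E$ preserves the barrier, the objective and the feasible set. By uniqueness, $x(\mu)\in E$. In rank two, we have
$$x^{-1}=\frac{\operatorname{tr}(x)e-x}{\det(x)},\tag{18}$$
so $s(\mu)=\mu x(\mu)^{-1}$ also belongs to $E$.

Put $d'_1:=\dim(E\cap\mathbb L)\le\dim\mathbb V'+6$, and $d'_j:=d_j$ for $j\ge2$. Let $d_0$ be the total dimension of the factors of rank different from two. The classification gives $d_0\le3\sum_jr_j^2$. Consequently,
$$d_0+l+\sum_{j=1}^l\log d'_j=O(\omega(\mathbb V)).\tag{19}$$

*Part 3.* The pairs $(x(\mu),s(\mu))$ lie in the affine space
$$\mathcal F:=\{(x,s)\in E\times E:\ \Pi(x-x^0)=x-x^0,\ \Pi(s-a)=0\},$$
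whose dimension is $\dim E=d_0+\sum_jd'_j$. We impose the following equations, where superscripts denote components in a simple factor.

- In a factor of rank different from two, $x^j\circ s^j=\mu e^j$.
- In a factor of rank two, with a new scalar unknown $\chi_j$,
$$s^j=\chi_j\big(\operatorname{tr}(x^j)e^j-x^j\big),\qquad\langle x^j,s^j\rangle=2\mu.$$

By (18), the central path solves these equations. Near a point of the path, every complex solution satisfies $s=\mu x^{-1}$ and $\chi_j=\mu/\det(x^j)$. Since the Hessian of $-\log\det$ is positive definite at that point, the holomorphic implicit function theorem, applied to (3), shows that these solutions are precisely the analytic continuation of the path.

Let $\psi$ be as in (4), and suppose that it is not identically zero. As before, regard $\varphi$ as a form in $(x,s)$. Take two copies of the above system, with parameters $\mu$ and $\vartheta\mu$, and add $\varphi(x',s')=\varphi(x,s)$. The resulting polynomial system is square, and each zero of $\psi$ gives an isolated complex solution.

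Place $(x,s,x',s',\mu)\in\mathcal F\times\mathcal F\times\mathbb R$ in one group of unknowns, and each $\chi_j$ and $\chi'_j$ in a group of its own. By the multihomogeneous Bézout theorem [17], the number of isolated complex solutions is at most the coefficient of $Z^{2\dim E+1}\prod_jY_jY'_j$ in
$$Z\,(2Z)^{2(d_0+l)}\prod_{j=1}^l(Z+Y_j)^{d'_j}(Z+Y'_j)^{d'_j}.$$
This coefficient is $\big(2^{d_0+l}\prod_jd'_j\big)^2$. Lemma 2.1 and (19) complete the proof. □

*Remark 5.2* Our lower bounds concern the Euclidean geometry of the path. They are not lower bounds on the number of iterations of an interior-point method. The data are also very badly scaled, since $\epsilon_N=\epsilon^{6^N}$ for the scheme of Lemma 4.1. We make no claim about programs whose data have polynomial bit size.

## 6 Conclusions

For every admissible spectral barrier, the central path of a semidefinite program of order $n$ can trace polynomial curves that require a number of multiplications of order $n^2$. This happens even when the primal solution is unique and strict complementarity holds. As a consequence, the worst-case total curvature is $2^{\Theta(n^2)}$ for the logarithm, entropy and power barriers. For the logarithm barrier over an arbitrary symmetric cone, the exponent has the order of $\omega(\mathbb V)$, which is not bounded by any function of the rank. The best constant in the semidefinite exponent remains to be determined.
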